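\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{obs}{Observation}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\bmk}{\overline{m}_k}
\newcommand{\im}{\mathrm{i}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\md}{\mathrm{mid}}
\DeclareMathOperator{\sign}{sign}

\title{The Price of Fixing the Mean in Moment Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a mean predictor can be trained first, frozen, and later extended to a mean-conditioned moment multicalibrated pair in the sense of \citet{jung}. With $m$ buckets and total moment error $\beta$, the mean must in the worst case be calibrated on intersections of $\Theta(\sqrt{m/\beta})$ groups. Below this order, a mean predictor can be exactly calibrated on every intersection and still be incompatible with every variance predictor. Above it, a compatible predictor always exists. If the mean has a small calibration error $\eta$, the threshold becomes $\Theta(\sqrt{m/\beta}+m/(\beta\ln(1/\eta)))$. We also show that fixing the mean first is exponentially more expensive than training jointly. A statistical query learner that sees only moments below the $k$th needs $\exp(\Omega(\delta^{-2/3}))$ queries to find a mean that can be extended to the $k$th moment with error $\delta$, on instances where joint training takes time polynomial in $1/\delta$.
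\end{abstract}

\section{Introduction}

Uncertainty estimates are often added to a model that already exists. Suppose a hospital predicts length of stay with a model $\bmu$, and has verified that it is \emph{multicalibrated} \citep{hkrr}: within each group $G$ in a collection $\cG$, the patients who receive a given prediction stay that long on average. The hospital now wants to report a variance next to each prediction, and would prefer not to change the model it has audited.

\citet{jung} define the guarantee it should aim for. Under \emph{mean-conditioned moment multicalibration}, the members of a group who receive the same predicted mean and variance really do have that mean and variance. This places a new demand on the old model. The variance predictor divides the population, and $\bmu$ has to be unbiased on each part. Jung et al.\ point out that the requirements on the two predictors are therefore circular, and their algorithm alternates between updating one and updating the other.

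Is the circularity a feature of the problem, or only of that algorithm? Many different variance predictors are calibrated, so one might hope to choose one that does not disturb the mean. One might also prepare in advance, by calibrating the mean on intersections of several groups. Our main contribution is to determine, up to constant factors, how large those intersections must be.

\subsection{Overview of Our Approach and Results}

\subsubsection{The Threshold for Completing a Mean Predictor}

Formal definitions are in Section \ref{sec:prelims}. Predictions are sorted into $m$ buckets. A predictor $\bmk$ of the $k$th central moment \emph{$(\alpha,\beta)$-completes} $\bmu$ if the pair is mean-conditioned moment multicalibrated, with mean error $\alpha$ and moment error $\beta$ summed over buckets, beyond the slack $k/m$ that appears in the guarantee of \citet{jung}. We call $\bmu$ \emph{$(t,\eta)$-multicalibrated} if its total calibration error is at most $\eta$ on the partition generated by any $t$ groups, and we call $t$ the \emph{order}.

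Let $t^*$ be the least $t$ such that, for every distribution and every finite $\cG$, every $(t,\eta)$-multicalibrated mean predictor has a (possibly randomized) $(\alpha,\beta)$-completion.

\begin{theorem}\label{thm:main}
For each even $k\ge2$ there are $\alpha_0>0$ and $m_0$ such that, whenever $m\ge m_0$, $0<\alpha\le\alpha_0$, $0<\beta\le 1/m$ and $0\le\eta\le\min(\alpha,\beta)^2$,
\[
t^*=\Theta\left(\sqrt{\frac m\beta}+\frac{m}{\beta\ln(1/\eta)}\right).
\]
The implied constants depend only on $k$, and the second term is $0$ when $\eta=0$.
\end{theorem}

In particular, no fixed order suffices as $\beta\to0$. This is true even if the mean is exactly calibrated, the moment predictor is chosen with full knowledge of the distribution, and we tolerate a constant mean error $\alpha_0$.

Jung et al.\ bound the error in each bucket separately. Under that definition, the same proofs show that the threshold for exact calibration is $\Theta(\beta^{-1/2})$ for every fixed $m\ge m_0$ (Remark \ref{rem:cell}). Their analysis yields an upper bound of $O(\beta^{-2})$, because their moment subroutine consults at most that many groups. We know of no earlier lower bound.

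\subsubsection{Where the Square Root Comes From}

In the lower bound (Section \ref{sec:lower}), each individual has a propensity to belong to groups. The variance jumps when this propensity crosses a threshold. Each group is very slightly enriched for high variance individuals, and this is enough to force every calibrated variance predictor to locate the threshold. The mean is an oscillating function of the propensity. It is strongly correlated with the threshold, but orthogonal to every low degree polynomial in the group indicators.

For the upper bound (Section \ref{sec:upper}), we build a calibrated moment predictor whose \emph{output probabilities} are polynomials of degree $O(\sqrt{m/\beta})$ in the group indicators. A mean that is exactly calibrated to this order stays unbiased when we condition on such a predictor. By minimax duality it is enough to respond to one distribution over calibration tests at a time. The response needs estimates of a few averages of group indicators, and polynomials of degree $D$ can estimate such an average to within $O(1/D)$, where $D$ samples would give only $O(1/\sqrt D)$. We place these estimates inside a binary search whose precision decreases geometrically, which avoids any logarithmic loss.

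\subsubsection{The Cost of Training the Mean Separately}

A learner might find a completable mean without calibrating on intersections at all. Section \ref{sec:sq} rules out doing so efficiently for statistical query learners that do not look at the $k$th moment. For $k=2$ these include the query versions of the algorithm of \citet{hkrr} and of gradient descent on squared loss. For larger $k$ they include the alternating algorithm itself, run on the lower moments. The separation from joint training is exponential, and holds for uniformly distributed binary features.

\subsection{Additional Related Work}

Later algorithms for moment multicalibration also train the two predictors together \citep{gupta,hjz}, as does the extension to conditionally elicitable properties by \citet{nr}. The closest lower bound is due to \citet{lu}, who build on \citet{collina} to determine the sample complexity of jointly multicalibrating a sequence of properties. There, the learner chooses every coordinate, and a solution always exists. \citet{jung}, \citet{nr} and \citet{lu} also give obstructions to calibrating a variance with \emph{no} accompanying mean. Their two-point examples disappear once a multicalibrated mean is supplied. Our results concern moments; multivalid prediction intervals can be placed around any fixed predictor by calibrating quantiles instead \citep{batch}. The order $t$ is different from the degree in \citet{lowdeg}, which refers to polynomials in the prediction.

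We borrow several techniques. Linear combinations of groups are used to force a multicalibrated predictor to be accurate by \citet{boost} and \citet{collina}. Responding to an auditor by mixing two predictions on either side of a sign change follows \citet{foster} and \citet{gupta}. The square root is the one familiar from approximate counting \citep{nw}, and our estimator is a version of amplitude estimation \citep{bhmt}, although no quantum computation is involved. Trade-offs of the form $\exp(-D^2/t)$ between exact and approximate indistinguishability are due to \citet{bmtw} and \citet{hv}. Our oscillating mean is a continuous analogue of the dual polynomial of \citet{bmtw}, which is a square multiplied by a character of high degree. Section \ref{sec:sq} uses the parity argument of \citet{kearns} and \citet{blum}. That nonlinear functions of the label can be much more informative than linear ones is known in other learning problems \citep{damian}.

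\section{Preliminaries}\label{sec:prelims}

Let $\cP$ be a distribution on $\cX\times[0,1]$, and let $\cG$ be a finite collection of measurable subsets of $\cX$. Throughout, $k\ge2$ is even and $m\ge2$. Partition $[0,1]$ into buckets $I_1,\dots,I_m$ of length $1/m$, with centers $c_j=\frac{2j-1}{2m}$. We set $\sign(0)=1$, and write $L$ for a constant that depends only on $k$ and may change from line to line.

A mean predictor is a function $\bmu:\cX\to[0,1]$, and $i(x)$ denotes the index of the bucket containing $\bmu(x)$. A moment predictor $\bmk$ takes values in $[0,1]$ and may depend on $x$ and on independent randomness. For an event $S$ determined by $x$ and $\bmk$, write
\[
\mu(S)=\E[y\mid S],\quad m_k(S)=\E[(y-\mu(S))^k\mid S],\quad \bmu(S)=\E[\bmu\mid S],\quad \bmk(S)=\E[\bmk\mid S].
\]
The \emph{cells} of a group $G$ are the events $G_{ij}=\{x\in G,\ \bmu\in I_i,\ \bmk\in I_j\}$. Cells of probability zero are omitted from all sums.

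\begin{definition}[Completion]\label{def:complete}
A moment predictor $\bmk$ is an $(\alpha,\beta)$-completion of $\bmu$ if for every $G\in\cG$,
\[
\sum_{i,j}\Pr[G_{ij}]\Big(|\mu(G_{ij})-\bmu(G_{ij})|-\tfrac km\Big)_+\le\alpha
\quad\text{and}\quad
\sum_{i,j}\Pr[G_{ij}]\Big(|m_k(G_{ij})-\bmk(G_{ij})|-\tfrac km\Big)_+\le\beta .
\]
\end{definition}

Replacing both sums by maxima gives the $(\alpha,\beta,k/m)$-mean-conditioned moment multicalibration of \citet{jung}. We sum over cells, as \citet{collina} and \citet{lu} do.

\begin{definition}[Multicalibration of order $t$]
A function $h:\cX\to[-1,1]$ is \emph{$t$-local} if it depends only on $i(x)$ and on the membership of $x$ in at most $t$ groups of $\cG$. The predictor $\bmu$ is \emph{$(t,\eta)$-multicalibrated} if $|\E[h(x)(y-\bmu(x))]|\le\eta$ for every $t$-local $h$.
\end{definition}

By inclusion-exclusion, $(t,0)$-multicalibration is the same as exact calibration on $\cX$ and on every intersection of at most $t$ groups.

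Both lower bounds use labels whose mean and $k$th moment can be adjusted separately. For $u,w\in[-1,1]$, let $Q_{u,w}$ be the distribution on $\{0,\frac1k,\dots,1\}$ given by
\[
Q_{u,w}(l/k)=2^{-k}\binom kl\left(1+\frac u2\Big(\frac{2l}k-1\Big)+\frac w2(-1)^l\right).
\]

\begin{obs}\label{obs:labels}
A mixture of distributions $Q_{u,w}$ has the same form, with $u$ and $w$ replaced by their averages. Under $Q_{u,w}$, the expectation of a polynomial of degree less than $k$ does not depend on $w$. The mean is $\frac12+\frac u{4k}$, and the $k$th central moment is $f(u)+\kappa w$, where $\kappa=k!/(2^{k+1}k^k)$ and $f$ is an even polynomial that depends only on $k$.
\end{obs}

We also use the classical Fej\'er--Korovkin kernel. For an integer $D\ge0$, define
\[
p_l=\sqrt{\tfrac2{D+2}}\,\sin\tfrac{(l+1)\pi}{D+2},\qquad
K_D(\theta)=\Big|\sum_{l=0}^Dp_le^{\im l\theta}\Big|^2 .
\]
This is an even trigonometric polynomial of degree $D$, and $\sum_{l=0}^Dp_l^2=1$.

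\begin{lemma}\label{lem:kernel}
The function $K_D/(2\pi)$ is a probability density on $[-\pi,\pi]$, bounded by $(D+1)/(2\pi)$. If $\theta$ has this density, then $\E[\sin^2(\theta/2)]\le 2.5/(D+2)^2$. If $D$ is odd, then also $\E[\sign(\theta)\sin(2D\theta)]\ge 1/(4\pi)$.
\end{lemma}

The calculations behind Observation \ref{obs:labels} and Lemma \ref{lem:kernel} are in Appendix \ref{app:prelims}. Finally, the addition formula for the sine gives, for all real $\phi,\phi'$,
\begin{equation}\label{eq:sine}
\big||\sin\phi|-|\sin\phi'|\big|\le|\sin(\phi-\phi')| .
\end{equation}

\section{A Mean Predictor That Cannot Be Completed}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are $\gamma,\alpha_0>0$ and $m_0$, depending only on $k$, with the following property. For all $m\ge m_0$ and $0<\beta\le1/m$, there are a distribution $\cP$, a collection of $\lceil m^2/\beta^2\rceil+1$ groups, and an integer $D\ge\frac\gamma2\sqrt{m/\beta}$ for which the predictor $\bmu\equiv\frac12$ satisfies:
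\begin{enumerate}
\item \textbf{Multicalibration}: It is $(t,0)$-multicalibrated for all $t<D$, and $(t,e^{-D^2/(2t)})$-multicalibrated for all $t\ge1$.
\item \textbf{No completion}: It has no $(\alpha_0,\beta)$-completion.
\end{enumerate}
\end{theorem}

\subsection{The Construction}

We will choose $\gamma\le1$ first, then $\alpha_0$, and then $m_0$. The constants $L$ do not depend on these choices. Let $D$ be an odd integer between $\frac\gamma2\sqrt{m/\beta}$ and $\gamma\sqrt{m/\beta}$. One exists when $\gamma m\ge4$, because $\sqrt{m/\beta}\ge m$. Put
\[
\rho=\frac{\beta m}2\le\frac12,\qquad \sigma=\frac{\sqrt\rho}D,
\]
and let $\phi_0\in(0,\pi/2]$ satisfy $\sin^2(\phi_0/2)=\rho$. For $m_0$ large enough,
\begin{equation}\label{eq:scales}
\beta\le2\gamma\sigma\qquad\text{and}\qquad\frac\sigma\rho=\frac1{D\sqrt\rho}\le\frac3{\gamma m}\le\frac1{8000}.
\end{equation}

Let $n=\lceil m^2/\beta^2\rceil$. We draw $x=(\theta,z_1,\dots,z_n)$ and $y$ as follows.
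\begin{enumerate}
\item Draw $\theta$ with density $K_D/(2\pi)$, and define the propensity $a=\sin^2((\phi_0+\theta)/2)$.
\item Given $\theta$, draw $z_1,\dots,z_n$ independently from $\mathrm{Bernoulli}(a)$.
\item Draw $y\sim Q_{u,w}$, where $u=\sin(2D\theta)$ and $w=\sign(a-\rho)$.
\end{enumerate}
The groups are $\cX$ and the sets $\{z_l=1\}$.

By \eqref{eq:sine}, $|a-\rho|\le2\sqrt\rho\,|\sin(\theta/2)|+\sin^2(\theta/2)$. Lemma \ref{lem:kernel} and \eqref{eq:scales} therefore give
\begin{equation}\label{eq:spread}
\E|a-\rho|\le2\sqrt{2.5}\,\sigma+2.5/D^2\le4\sigma,\qquad\text{and so}\qquad\Pr[z_l=1]=\E[a]\le2\rho .
\end{equation}

\subsection{Small Intersections Do Not Reveal the Bias}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 1]
A $t$-local function $h$ depends on $t'\le t$ of the bits $z_l$. Hence
\[
F(\theta)=\E[h\mid\theta]=\sum_{z\in\{0,1\}^{t'}}h(z)\,a^{|z|}(1-a)^{t'-|z|}
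\]
is a trigonometric polynomial of degree at most $t$. By Observation \ref{obs:labels}, $4k\,\E[h\,(y-\frac12)]$ is the imaginary part of
\[
\Gamma=\frac1{2\pi}\int_{-\pi}^{\pi}F(\theta)K_D(\theta)e^{2\im D\theta}\,d\theta .
\]
If $t<D$, then $FK_D$ has degree less than $2D$, so $\Gamma=0$.

For general $t$, the integrand is a trigonometric polynomial, so replacing $\theta$ by $\theta+\im s$ with $s>0$ does not change $\Gamma$. The identity $|\sin(\zeta/2)|^2+|\cos(\zeta/2)|^2=\cosh(\operatorname{Im}\zeta)$ shows that
\[
|F(\theta+\im s)|\le(\cosh s)^t\le e^{ts^2/2}.
\]
Since $K_D(\zeta)=(\sum_lp_le^{\im l\zeta})(\sum_lp_le^{-\im l\zeta})$, Cauchy--Schwarz and Parseval give
\[
\frac1{2\pi}\int_{-\pi}^\pi|K_D(\theta+\im s)|\,d\theta\le\Big(\sum_lp_l^2e^{-2ls}\Big)^{1/2}\Big(\sum_lp_l^2e^{2ls}\Big)^{1/2}\le e^{Ds}.
\]
The remaining factor has modulus $e^{-2Ds}$. Thus $|\Gamma|\le e^{ts^2/2-Ds}$, and we take $s=D/t$.
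\end{proof}

\subsection{Calibrated Moment Predictors Do Reveal It}

We compare the $k$th moment of a bucket with the $k$th moment of the same bucket reweighted by $a$. Calibration forces them to be close. But reweighting favors the points with $w=1$, so the two can be close only if the bucket is nearly pure.

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 2]
Suppose that $\bmk$ is an $(\alpha_0,\beta)$-completion. Let $J$ be the index of its bucket, and write $\ind_j=\ind[J=j]$, $P_j=\E[\ind_j]$, $u_j=\E[u\mid J=j]$ and $w_j=\E[w\mid J=j]$. The mean condition for the group $\cX$ implies
\begin{equation}\label{eq:meansmall}
\sum_jP_j|u_j|\le4k\,(\alpha_0+k/m).
\end{equation}

\medskip\noindent\textbf{Calibration survives reweighting by $a$.}
On the convex cone $\{(A,b,e):|b|,|e|\le A\}$, define
\[
H_j(A,b,e)=Af(b/A)+\kappa e-c_jA,\qquad H_j(0,0,0)=0 .
\]
Its partial derivatives are bounded by $L$, so it is $L$-Lipschitz in the $\ell_1$ norm. For a weight $g(x)\ge0$, let $V_j(g)=(\E[g\ind_j],\E[gu\ind_j],\E[gw\ind_j])$. If $S$ is the event $\{x\in G,J=j\}$, then $H_j(V_j(\ind_G))=\Pr[S](m_k(S)-c_j)$ by Observation \ref{obs:labels}. Since $|\bmk(S)-c_j|\le1/m$, the moment condition implies
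\begin{equation}\label{eq:H}
\sum_j|H_j(V_j(\ind_G))|\le\beta+\frac{k+1}m\Pr[G]\qquad\text{for all }G\in\cG .
\end{equation}

The variables $z_l-a$ are pairwise orthogonal and have second moments at most $1/4$. For any random variable $Y\in[-1,1]$, Bessel's inequality and Cauchy--Schwarz give
\[
\frac1n\sum_l\big|\E[(z_l-a)Y]\big|\le\frac1{2\sqrt n}\le\frac\beta{2m}.
\]
Apply this to the $3m$ variables $\ind_j$, $u\ind_j$ and $w\ind_j$. It follows that some $l$ has $\sum_j\|V_j(z_l)-V_j(a)\|_1\le2\beta$. Now use \eqref{eq:H} for the groups $\{z_l=1\}$ and $\cX$, together with \eqref{eq:spread} and $\rho/m=\beta/2$:
\begin{equation}\label{eq:both}
\sum_j|H_j(V_j(a))|\le L\beta\qquad\text{and}\qquad\rho\sum_j|H_j(V_j(1))|\le L\beta .
\end{equation}

\medskip\noindent\textbf{Buckets are nearly pure.}
Call $j$ \emph{typical} if $P_j>0$ and $\E[|a-\rho|\mid J=j]\le4000\sigma$. By \eqref{eq:spread} and Markov's inequality, $J$ is typical with probability at least $0.999$. Fix a typical $j$, and put $A_j=\E[a\ind_j]$ and $u_j'=\E[au\ind_j]/A_j$. By \eqref{eq:scales}, $\rho/2\le A_j/P_j\le2\rho$. Expanding the definition of $H_j$ gives
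\begin{equation}\label{eq:compare}
\kappa\,\E[a(w-w_j)\ind_j]=H_j(V_j(a))-\frac{A_j}{P_j}H_j(V_j(1))-A_j\big(f(u_j')-f(u_j)\big).
\end{equation}
Since $\E[(w-w_j)\ind_j]=0$, we may replace $a$ by $a-\rho$ on the left. Since $w=\sign(a-\rho)$ and $|w_j|\le1$, the left side then equals $\kappa\,\E[|a-\rho|\,|w-w_j|\ind_j]$.

To bound the last term of \eqref{eq:compare}, note that
\[
A_j|u_j'-u_j|=\big|\E[(a-\rho)(u-u_j)\ind_j]\big|\le8000\sigma P_j,
\]
and hence $|u_j'|\le|u_j|+16000\sigma/\rho$. Because $f$ is an even polynomial, $|f(u_j')-f(u_j)|\le L|u_j'-u_j|(|u_j|+|u_j'|)$. The last term is therefore at most $L\sigma P_j(|u_j|+\sigma/\rho)$ in absolute value. Sum \eqref{eq:compare} over typical $j$, and use \eqref{eq:scales}, \eqref{eq:meansmall} and \eqref{eq:both}:
\begin{equation}\label{eq:pure}
\E\big[|a-\rho|\,|w-w_J|\,\ind[J\text{ typical}]\big]\le L\sigma\Big(\gamma+\alpha_0+\frac1{\gamma m}\Big)\le10^{-6}\sigma .
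\end{equation}
The last inequality holds once $\gamma$ and $\alpha_0$ are small enough and $m_0$ is large enough.

\medskip\noindent\textbf{Pure buckets are biased.}
Let $\mathcal E$ be the event that $J$ is typical and $\frac1{200D}\le|\theta|\le\phi_0$. Lemma \ref{lem:kernel} gives $\Pr[|\theta|<\frac1{200D}]\le\frac1{100\pi}$ and $\Pr[|\theta|>\phi_0]\le2.5/(D^2\rho)\le0.001$. So $\Pr[\mathcal E]\ge0.994$.

We have $a-\rho=\sin(\phi_0+\theta/2)\sin(\theta/2)$, and on $\mathcal E$ the first factor is at least $\sin(\phi_0/2)=\sqrt\rho$. Thus on $\mathcal E$ we have $w=\sign(\theta)$ and $|a-\rho|\ge\sqrt\rho\,|\theta|/\pi\ge\sigma/700$. Moreover, $|w-w_J|\ge1$ whenever $\sign(w_J)\ne w$. By \eqref{eq:pure},
\[
\Pr[\sign(w_J)\ne\sign(\theta)]\le0.006+700\cdot10^{-6}<0.01 .
\]
The last claim of Lemma \ref{lem:kernel} now yields
\[
\sum_jP_j|u_j|\ge\E[\sign(w_J)\,u]\ge\frac1{4\pi}-0.02>\frac1{20}.
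\]
This contradicts \eqref{eq:meansmall} when $\alpha_0$ is small enough and $m_0$ is large enough.
\end{proof}

\section{Achieving Moment Multicalibration with a Fixed Mean}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for every $\cP$, every finite $\cG$, and every $\beta\in(0,1]$. If $\bmu$ is $(t,\eta)$-multicalibrated and $t\ge C\sqrt{m/\beta}$, then $\bmu$ has an $(\alpha,\beta+k\alpha)$-completion, where
\[
\alpha=\eta\,\exp\Big(\frac{Cm}{\beta t}\Big).
\]
\end{theorem}

The conclusion has the same form as Theorem 3.3 of \citet{jung}, but the mean is never updated.

\subsection{Estimation with Low Degree Polynomials}

Fix $D\ge0$. Given $a=\sin^2(\phi/2)\in[0,1]$, the \emph{degree $D$ estimator} picks one of the angles $\phi_l=2\pi l/(D+2)$, $0\le l\le D+1$, with probability $K_D(\phi_l-\phi)/(D+2)$. It returns $\hat a=\sin^2(\phi_l/2)$. Write $B_{N,n}(a)=\binom Nna^n(1-a)^{N-n}$.

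\begin{lemma}\label{lem:estimator}
The degree $D$ estimator is well defined and has the following guarantees:
\begin{enumerate}
\item \textbf{Accuracy}: $\E[(\sqrt{\hat a}-\sqrt a)^2]\le2.5/(D+2)^2$.
\item \textbf{Degree}: For each value $v$, $\Pr[\hat a=v]$ is a polynomial in $a$ of degree at most $D$.
\item \textbf{Weight}: Let $R\ge2$ be an integer and $N=RD$. There are real numbers $b(n,v)$ such that
\[
\Pr[\hat a=v]=\sum_{n=0}^Nb(n,v)B_{N,n}(a)\ \text{ for all }a,\qquad\sum_v|b(n,v)|\le e^{4D/R}\ \text{ for all }n .
\]
\end{enumerate}
\end{lemma}

We prove this in Appendix \ref{app:upper}. The third part says that $N$ coin flips of bias $a$ can simulate the estimator, provided we allow signed weights.

\subsection{Responding to an Auditor}

At a fixed point $x$, an auditor's strategy will be summarized by numbers $A_j,B_j\in[0,1]$ for $j\in[m]$. These are the weights of the tests asserting that the prediction $c_j$ is too low and too high, respectively. Put $\Delta_j=A_j-B_j$ and $W_j=A_j+B_j$. If we predict $c_j$, the target is $r\in[0,1]$, and the slack is $s$, then the auditor gains
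\[
F_j^s(r)=\Delta_j(r-c_j)-sW_j .
\]
To \emph{probe} $j$ at degree $D'$ is to call the degree $D'$ estimator on $A_j$ and on $B_j$, with fresh randomness. Hats denote quantities computed from the results.

\begin{algorithm}[ht]
\caption{LowDegreeResponse$(D)$}\label{alg:response}
\begin{algorithmic}
\STATE $\lo=1$, $\hi=m$, $\ell=0$, $T=\{1,m\}$
\WHILE{$g:=\hi-\lo\ge2$}
\STATE probe $\md=\lfloor(\lo+\hi)/2\rfloor$ at degree $D_\ell=\lfloor2^{-\ell/3}D\rfloor$
\IF{$|\hat\Delta_\md|\le\hat W_\md/(6g)$}
\STATE add $\md$ to $T$ and leave the loop (an \emph{early stop})
\ENDIF
\STATE set $\lo=\md$ if $\hat\Delta_\md>0$, and $\hi=\md$ otherwise
\STATE $\ell=\ell+1$
\ENDWHILE
\STATE add $\lo$ and $\hi$ to $T$, and probe each $j\in T$ afresh at degree $D$
\STATE let $\hat q$ be a distribution on $T$ minimizing $\max_{r\in[0,1]}\sum_j\hat q_j\hat F_j^{3/(4m)}(r)$, with ties broken by a fixed rule
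\STATE return $J\sim\hat q$
\end{algorithmic}
\end{algorithm}

Later steps of Algorithm \ref{alg:response} can afford less precision, because mixing two nearby predictions is cheap. Since $\sum_\ell2^{-\ell/3}<5$ and $|T|\le5$, the degrees of all calls to the estimator sum to at most $20D$.

\begin{lemma}\label{lem:response}
For all $D\ge1$, all $(A_j,B_j)_{j\in[m]}$ and all $r\in[0,1]$, Algorithm \ref{alg:response} satisfies $\E[F_J^{1/m}(r)]\le2800\,m/D^2$.
\end{lemma}

\begin{proof}
Define the error of a probe to be $Z=(\sqrt{\hat A}-\sqrt A)^2+(\sqrt{\hat B}-\sqrt B)^2$. If $e=|\sqrt{\hat A}-\sqrt A|$ and $0<\lambda\le1$, then $|\hat A-A|\le2e\sqrt A+e^2\le\lambda A+2e^2/\lambda$. The same holds with $A$ and $\hat A$ exchanged, and for $B$. Hence
\begin{equation}\label{eq:probe}
|\hat A-A|+|\hat B-B|\le\lambda\min(W,\hat W)+2Z/\lambda .
\end{equation}

\medskip\noindent\textbf{The search.}
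Let $g_\ell$ and $Z_\ell$ be the gap and the probe error at step $\ell$, and let $\xi=\sum_\ell12g_\ell Z_\ell$, summed over the steps that are executed. Apply \eqref{eq:probe} with $\lambda=1/(6g_\ell)$. A step that sets $\lo=\md$ has $\Delta_\md\ge-\xi$, and a step that sets $\hi=\md$ has $\Delta_\md\le\xi$. At an early stop with gap $g$, we have $\hat W_\md\le2W_\md+\xi$, and so
\[
|\Delta_\md|\le\lambda\hat W_\md+\lambda W_\md+\xi\le W_\md/(2g)+2\xi .
\]
Every executed step has $2\le g_\ell\le\lceil(m-1)2^{-\ell}\rceil$, and hence $g_\ell\le2m2^{-\ell}$. Given the past, $Z_\ell$ has expectation at most $5\cdot2^{2\ell/3}/D^2$. Therefore $\E[\xi]\le600\,m/D^2$.

\medskip\noindent\textbf{$T$ supports a good response.}
We claim that some distribution $q^*$ on $T$ satisfies
\begin{equation}\label{eq:ideal}
\sum_jq_j^*F_j^{1/(2m)}(r')\le2\xi\qquad\text{for all }r'\in[0,1].
\end{equation}
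If $\Delta_1\le0$, the point mass on $1$ works, since $r'-c_1\ge-\frac1{2m}$ and $|\Delta_1|\le W_1$. Likewise, if $\Delta_m\ge0$ the point mass on $m$ works.

Otherwise the final endpoints satisfy $\Delta_\lo\ge-\xi$ and $\Delta_\hi\le\xi$, whether or not they ever moved. Consider the list $(\lo,\md,\hi)$ if there was an early stop, and the list $(\lo,\hi)$ if not. By moving each $\Delta_j$ on the list toward zero by at most $2\xi$, we obtain numbers $\Delta_j'$ with $|\Delta_j'|\le W_j$ and $\Delta_\lo'\ge0\ge\Delta_\hi'$. After an early stop we can also arrange that $|\Delta_\md'|\le W_\md/(2g)$.

Some consecutive entries $j_1<j_2$ of the list have $\Delta_{j_1}'\ge0\ge\Delta_{j_2}'$. Choose $q^*$ on $\{j_1,j_2\}$ so that $q_{j_1}^*\Delta_{j_1}'=-q_{j_2}^*\Delta_{j_2}'$, and call this common value $\nu$. For every $r'$,
\[
\sum_jq_j^*\Delta_j'(r'-c_j)=\frac{\nu\,(j_2-j_1)}m\le\frac1{2m}\sum_jq_j^*W_j .
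\]
Without an early stop, the inequality holds because $j_2-j_1=1$ and $2\nu=\sum_jq_j^*|\Delta_j'|$. With one, it holds because $j_2-j_1\le g$ and $\nu=q_\md^*|\Delta_\md'|\le q_\md^*W_\md/(2g)$. Restoring $\Delta$ in place of $\Delta'$ costs at most $2\xi$, which proves \eqref{eq:ideal}.

\medskip\noindent\textbf{The final probes.}
Let $Z^*$ be the sum of their errors, so that $\E[Z^*]\le25/D^2$. By \eqref{eq:probe} with $\lambda=1/(8m)$, each $j\in T$ has $|\hat F_j^{3/(4m)}-F_j^{3/(4m)}|\le W_j/(4m)+32mZ^*$ on $[0,1]$. Equivalently,
\[
F_j^{1/m}-32mZ^*\le\hat F_j^{3/(4m)}\le F_j^{1/(2m)}+32mZ^* .
\]
The optimality of $\hat q$ and \eqref{eq:ideal} give $\sum_j\hat q_jF_j^{1/m}(r)\le2\xi+64mZ^*$. The right side has expectation at most $2800\,m/D^2$.
\end{proof}

\subsection{Completing the Mean}

Following \citet{jung}, we calibrate to the pseudo-moment $r(x)=\E[(y-\bmu(x))^k\mid x]\in[0,1]$. A \emph{rule} $q$ assigns to each $x$ a distribution $(q_j(x))_{j\in[m]}$. The associated moment predictor outputs $c_j$ with probability $q_j(x)$.

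\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $D=\lceil75\sqrt{m/\beta}\,\rceil$ and $R=\lfloor(t-1)/(20D)\rfloor$. For $C$ large enough, $R\ge2$. Then $t\le20D(R+1)\le30DR$, and
\[
\Lambda:=e^{80D/R}\le e^{2400D^2/t}\le e^{Cm/(\beta t)} .
\]
Call a rule \emph{safe} if, for every $s\in[-1,1]^{m\times m}$, the function $x\mapsto\sum_jq_j(x)s_{i(x)j}$ is $\Lambda$ times a convex combination of $(t-1)$-local functions. The safe rules form a convex set.

\medskip\noindent\textbf{Safe rules preserve the mean.}
Fix $G$, and take $s_{ij}=\sign(\mu(G_{ij})-\bmu(G_{ij}))$. Multiplying a $(t-1)$-local function by $\ind_G$ gives a $t$-local function. So every safe rule satisfies
\begin{equation}\label{eq:safe}
\sum_{i,j}\Pr[G_{ij}]\,|\mu(G_{ij})-\bmu(G_{ij})|=\E\Big[(y-\bmu(x))\ind_G(x)\sum_jq_j(x)s_{i(x)j}\Big]\le\Lambda\eta\le\alpha .
\end{equation}

\medskip\noindent\textbf{The auditing game.}
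A \emph{test} is a pair $\omega=(G,e)$ with $G\in\cG$ and $e\in\{-1,0,1\}^{m\times m}$. Its payoff against a rule $q$ is
\[
\Pi(q,\omega)=\E\Big[\ind_G(x)\sum_jq_j(x)\Big(e_{i(x)j}\,(r(x)-c_j)-\frac{|e_{i(x)j}|}m\Big)\Big].
\]
Fix a distribution $\pi$ over tests, and define
\[
A_j(x)=\Pr_{(G,e)\sim\pi}[x\in G,\ e_{i(x)j}=1],\qquad B_j(x)=\Pr_{(G,e)\sim\pi}[x\in G,\ e_{i(x)j}=-1].
\]
Let $q^\pi(x)$ be the law of the output of Algorithm \ref{alg:response} on these numbers. Lemma \ref{lem:response}, applied at each $x$, gives $\E_{\omega\sim\pi}[\Pi(q^\pi,\omega)]\le2800\,m/D^2\le\beta/2$.

\medskip\noindent\textbf{The rule $q^\pi$ is safe.}
There are two potential calls to the estimator for each step $\ell$, and ten for the final probes. For each potential call, of degree $D'$ say, draw a separate block of $RD'$ independent tests from $\pi$. This is at most $20DR\le t-1$ tests in all, and they are drawn without reference to $x$.

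A \emph{transcript} is a sequence of values returned by the calls in one run. It determines which $A_j$ or $B_j$ each call was applied to, and it determines $\hat q$. Fix a transcript. For a call applied to $A_j$, let $n(x)$ count the tests in its block with $x\in G$ and $e_{i(x)j}=1$, and define $n(x)$ analogously for $B_j$. For fixed $x$, these counts are independent binomials, whose success probabilities are the inputs of the calls. By part 3 of Lemma \ref{lem:estimator}, the probability of the transcript at $x$ equals the expectation over the blocks of $\prod_{\text{calls}}b(n(x),v)$, where $v$ is the value that the call returned. It follows that $\sum_jq_j^\pi(x)s_{i(x)j}$ is the expectation over the blocks of
\[
h(x)=\sum_{\text{transcripts}}\ \Big(\prod_{\text{calls}}b(n(x),v)\Big)\sum_j\hat q_j\,s_{i(x)j}.
\]
For fixed blocks, $h$ depends only on $i(x)$ and on membership in at most $t-1$ groups. Sum absolute values from the leaves of the tree of transcripts to its root. Each call of degree $D'$ contributes a factor of at most $e^{4D'/R}$, so $|h|\le\Lambda$. Hence $q^\pi$ is safe.

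\medskip\noindent\textbf{One safe rule passes every test.}
The payoff vectors $(\Pi(q,\omega))_\omega$ of safe rules form a convex subset of a finite dimensional space. Suppose none of them had all coordinates below $\beta$. A separating hyperplane would then give a distribution $\pi$ with $\E_{\omega\sim\pi}[\Pi(q,\omega)]\ge\beta$ for every safe $q$, which fails for $q^\pi$. So some safe $q$ has $\Pi(q,\omega)<\beta$ for all $\omega$. Maximizing over $e$ gives, for every $G$,
\begin{equation}\label{eq:pseudo}
\sum_{i,j}\Pr[G_{ij}]\Big(\big|\E[r\mid G_{ij}]-c_j\big|-\tfrac1m\Big)_+\le\beta .
\end{equation}

\medskip\noindent\textbf{From pseudo-moments to moments.}
This step is the argument of Lemma 3.2 in \citet{jung}. Let $S=G_{ij}$. On $S$, the prediction $\bmu$ lies in an interval of length $1/m$, so $\E[|\bmu-\bmu(S)|\mid S]\le\frac1{2m}$. The map $z\mapsto z^k$ is $k$-Lipschitz on $[-1,1]$, so
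\[
\big|m_k(S)-\E[r\mid S]\big|\le k\,\E\big[|\bmu-\mu(S)|\mid S\big]\le\frac k{2m}+k\,|\mu(S)-\bmu(S)| .
\]
We have $\bmk(S)=c_j$ and $\frac1m+\frac k{2m}\le\frac km$. So \eqref{eq:safe} and \eqref{eq:pseudo} bound the moment error in Definition \ref{def:complete} by $\beta+k\alpha$, and \eqref{eq:safe} bounds the mean error by $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The predictor of Theorem \ref{thm:lower} is $(t,\eta)$-multicalibrated whenever $t<D$ or $t\le D^2/(2\ln(1/\eta))$. This gives the lower bound.

For the upper bound, apply Theorem \ref{thm:upper} with $\beta/2$ in place of $\beta$, and with $t\ge C\sqrt{2m/\beta}+8Cm/(\beta\ln(1/\eta))$. The mean error is at most $\eta^{3/4}\le\min(\alpha,\beta)^{3/2}$. If $m_0\ge4k^2$, this is at most $\min(\alpha,\beta)/(2k)$, so we obtain an $(\alpha,\beta)$-completion.
\end{proof}

\begin{remark}\label{rem:cell}
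Suppose errors are bounded cell by cell, as in \citet{jung}. Theorem \ref{thm:upper} applies unchanged. In Theorem \ref{thm:lower} each group has at most $m$ nonempty cells, so we may apply that theorem with $m\beta$ in place of $\beta$. Thus for $m\ge m_0$, $\alpha\le\alpha_0/m$ and $\beta\le1/m^2$, the threshold at $\eta=0$ is $\Omega(\beta^{-1/2})$ and $O(\sqrt m\,\beta^{-1/2})$. These bounds match for fixed $m$. We have not determined the dependence on $m$ under this definition.
\end{remark}

\begin{remark}
Randomization is unnecessary if the distribution of $x$ is atomless, as it is in Theorem \ref{thm:lower}. In that case, for any rule $q$ and any finitely many integrable functions $g$, there is a measurable $J:\cX\to[m]$ with $\E[g\,q_j]=\E[g\,\ind[J=j]]$ for all $g$ and $j$ \citep{dww}. Apply this to the functions $\ind_G\ind[i(x)=i]\,\bmu(x)$ and $\ind_G\ind[i(x)=i]\,\E[y^l\mid x]$ for $0\le l\le k$. Every quantity in Definition \ref{def:complete} is then preserved.
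\end{remark}

\section{An Exponential Separation from Joint Training}\label{sec:sq}

We now let the learner choose the mean in any way it likes, and restrict only what it can see. A \emph{lower moment query} is a function $\varphi:\cX\times[0,1]\to[-1,1]$ that, for each $x$, is a polynomial in $y$ of degree less than $k$. An oracle of tolerance $\tau$ may answer it with any number within $\tau$ of $\E[\varphi(x,y)]$.

Let $x$ be uniform on $\cX=\{0,1\}^d$, and let the groups be $\cX$ and the sets $\{x_l=1\}$. For $U\subseteq[d]$, write $\chi_U(x)=\prod_{l\in U}(2x_l-1)$. When $|U|$ is odd, let $\cP_U$ be the distribution in which $y\sim Q_{u,w}$ with
\[
u=\chi_U(x),\qquad w=w_U(x)=\sign\Big(\sum_{l\in U}(2x_l-1)\Big).
\]
The $k$th moment gives away $U$, one coordinate at a time. The lower moments hide it in a parity.

\begin{theorem}\label{thm:sq}
There is $c>0$, depending only on $k$, such that the following holds. Let $\delta=\max(\alpha,\beta,1/m)$, let $t\le c\,\delta^{-2/3}$ be odd, and let $d\ge512k^2t^2$. Suppose a learner makes at most $M$ adaptive lower moment queries. Suppose that for every $U$ of size $t$, and every oracle of tolerance $\tau$ for $\cP_U$, it outputs with probability at least $1/2$ a mean predictor that has an $(\alpha,\beta)$-completion. Then $M\ge\tau^2\binom dt$.
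\end{theorem}

Take $\alpha=\beta=1/m=\delta$, $t$ as large as allowed, $d=512k^2t^2$, and $\tau$ polynomial in $\delta$. The bound is then $\exp(\Omega(\delta^{-2/3}\ln(1/\delta)))$. On the same instances, the algorithm of \citet[Section 4]{jung} for the mean and the $k$th moment, run with error $O(\delta/m^2)$ per cell, finds a mean together with a completion in time polynomial in $1/\delta$.

\begin{lemma}\label{lem:correlate}
Under the assumptions of Theorem \ref{thm:sq}, if $\bmu$ has an $(\alpha,\beta)$-completion for $\cP_U$, then $|\E[w_U\,\bmu]|\ge1/(8k\sqrt{2t})$.
\end{lemma}

\begin{proof}
Let $\tilde u_i$ be the projection of $4k(c_i-\frac12)$ onto $[-1,1]$, and let $v_{ij}$ be the projection of $(c_j-f(\tilde u_i))/\kappa$ onto $[-1,1]$. By Observation \ref{obs:labels}, every cell $S=G_{ij}$ satisfies
\[
\big|\E[w\mid S]-v_{ij}\big|\le L\big(|\mu(S)-c_i|+|m_k(S)-c_j|\big).
\]
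Let $v$ be the random variable that equals $v_{ij}$ when $\bmu\in I_i$ and $\bmk\in I_j$. Summing over cells gives $|\E[\ind_G\,(w-v)]|\le L\delta$ for every group $G$. The sum $\sum_{l\in U}(2x_l-1)$ has absolute value at least $1$ and has sign $w$. Therefore
\[
\Pr[\sign(v)\ne w]\le\E|w-v|\le\E\Big[(w-v)\sum_{l\in U}(2x_l-1)\Big]\le Lt\delta .
\]
Since $\sign(v)$ is constant on the cells of $\cX$, the mean condition gives $|\E[\sign(v)(y-\bmu)]|\le(k+1)\delta$. Hence $|\E[w(y-\bmu)]|\le Lt\delta$, which is at most $1/(8k\sqrt{2t})$ if $c$ is small enough.

On the other hand, $\E[w]=0$, so $\E[wy]=\E[w\chi_U]/(4k)$. Condition on all but one of the bits in $U$. The conditional expectation of $w\chi_U$ vanishes unless those bits are tied, and it equals $(-1)^{(t-1)/2}$ if they are. Thus $|\E[w\chi_U]|=2^{-(t-1)}\binom{t-1}{(t-1)/2}\ge1/\sqrt{2t}$. The lemma follows from the triangle inequality.
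\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
Let $\cP_0$ be the distribution with $u=w=0$. Consider the oracle that answers $\E_{\cP_0}[\varphi]$ whenever this answer is valid. By Observation \ref{obs:labels}, every lower moment query satisfies
\[
\E_{\cP_U}[\varphi]-\E_{\cP_0}[\varphi]=\E[\chi_U\,g_\varphi],\qquad g_\varphi(x)=2^{-k-1}\sum_{l=0}^k\binom kl\Big(\frac{2l}k-1\Big)\varphi(x,l/k).
\]
Since $|g_\varphi|\le1/2$, Parseval's identity shows that this difference exceeds $\tau$ in absolute value for at most $1/(4\tau^2)$ sets $U$.

Fix the learner's randomness, and let $\bmu_0$ be its output when every query is answered by $\E_{\cP_0}[\varphi]$. For all but $M/(4\tau^2)$ sets $U$, it also outputs $\bmu_0$ on $\cP_U$. Now let $U$ be uniformly random among sets of size $t$. The function $w_U$ has mean zero and norm one, and depends only on the bits in $U$. So
\[
\E_U\big[\E[w_U\,\bmu_0]^2\big]\le\sum_{V\ne\emptyset}\Pr[V\subseteq U]\ \E[\chi_V\,\bmu_0]^2\le\frac td .
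\]
By Lemma \ref{lem:correlate} and Markov's inequality, $\bmu_0$ has a completion for at most a fraction $128k^2t^2/d\le1/4$ of the sets $U$. Averaging over the learner's randomness gives $\frac12\le\frac14+M/\big(4\tau^2\binom dt\big)$.
\end{proof}

We do not know the best exponent in Theorem \ref{thm:sq}. When $\alpha=\beta=1/m=\delta$, Theorem \ref{thm:upper} shows that it suffices to multicalibrate the mean on $d^{O(1/\delta)}$ sets, while the lower bound is $\tau^2d^{\Omega(\delta^{-2/3})}$. Closing this gap is an open problem.

\appendix

\section{Details and Proofs from Section \ref{sec:prelims}}\label{app:prelims}

\begin{proof}[Proof of Observation \ref{obs:labels}]
The sum $\sum_l(-1)^l\binom kl\,p(l/k)$ is a $k$th finite difference. It is $0$ if $p$ has degree less than $k$. Because $k$ is even, it is $k!/k^k$ if $p$ is monic of degree $k$. The masses $Q_{u,w}(l/k)$ are therefore nonnegative and sum to one, and they are affine in $(u,w)$. This proves the first two claims.

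If $kY\sim\mathrm{Binomial}(k,\frac12)$, the mean of $Q_{u,w}$ is $\frac12+\frac u2\E[(2Y-1)Y]=\frac12+\frac u{4k}$. Taking $p(y)=(y-\frac12-\frac u{4k})^k$ shows that the $k$th central moment is $f(u)+\kappa w$, where the polynomial $f(u)$ is the $k$th central moment of $Q_{u,0}$. The reflection $y\mapsto1-y$ takes $Q_{u,0}$ to $Q_{-u,0}$, so $f$ is even.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Write $K_D(\theta)=\sum_{|l|\le D}\hat K_l\cos(l\theta)$, where $\hat K_l=\sum_{j=0}^{D-|l|}p_jp_{j+|l|}\ge0$. We have $\hat K_0=1$, and $K_D\le D+1$ by Cauchy--Schwarz. The formula for $p_l$ gives $p_{-1}=p_{D+1}=0$ and $p_{l-1}+p_{l+1}=2\cos(\frac\pi{D+2})\,p_l$. Hence $\E[\cos\theta]=\cos\frac\pi{D+2}$, and
\[
\E[\sin^2(\theta/2)]=\frac12\Big(1-\cos\frac\pi{D+2}\Big)\le\frac{\pi^2}{4(D+2)^2}\le\frac{2.5}{(D+2)^2}.
\]

Now let $D$ be odd. For $|l|\le D$, the integral $\int_0^\pi\sin(2D\theta)\cos(l\theta)\,d\theta$ is $0$ if $l$ is even, and is $4D/(4D^2-l^2)\ge1/D$ if $l$ is odd. Therefore
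\[
\E[\sign(\theta)\sin(2D\theta)]\ge\frac1{\pi D}\sum_{l\text{ odd}}\hat K_l=\frac{K_D(0)-K_D(\pi)}{2\pi D}.
\]
Since $p_l=p_{D-l}$ and $D$ is odd, $K_D(\pi)=0$. Since $\sum_lp_l\ge\sum_lp_l^2/\max_lp_l$, we have $K_D(0)\ge(D+2)/2$. The right side is thus at least $1/(4\pi)$.
\end{proof}

\section{Details and Proofs from Section \ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:estimator}]
\textbf{Accuracy}: Averaging a trigonometric polynomial of degree at most $D+1$ over $D+2$ equally spaced angles gives its constant term. So the probabilities sum to one, and $\E[\sin^2((\phi_l-\phi)/2)]$ equals the expectation bounded in Lemma \ref{lem:kernel}. Now apply \eqref{eq:sine}.

\medskip\noindent\textbf{Degree}: The set of angles $\phi_l$ that produce a given value $v$ is closed under negation modulo $2\pi$. Hence $\Pr[\hat a=v]$ is an even trigonometric polynomial in $\phi$ of degree at most $D$. It is therefore a polynomial of degree at most $D$ in $\cos\phi=1-2a$. Denote it by $P_v(a)$.

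\medskip\noindent\textbf{Weight}: If $D=0$, take $b(0,v)$ to be the constant $P_v$. Let $D\ge1$. We work in the space of polynomials of degree at most $D$, with the supremum norm on $[0,1]$. The Bernstein--Durrmeyer operator is
\[
M_Np=\sum_{n=0}^NB_{N,n}\cdot(N+1)\int_0^1B_{N,n}(s)\,p(s)\,ds .
\]
For $j\le N$, the Legendre polynomial of degree $j$ on $[0,1]$ is an eigenfunction of $M_N$, with eigenvalue
\[
\lambda_{N,j}=\frac{N!\,(N+1)!}{(N-j)!\,(N+j+1)!}
\]
\citep{derriennic}. It is also an eigenfunction of $\mathcal Dp=(a(1-a)p')'$, with eigenvalue $-j(j+1)$. We have $\lambda_{l-1,j}/\lambda_{l,j}=1-\frac{j(j+1)}{l(l+1)}$, and $\lambda_{l,j}\to1$ as $l\to\infty$. On our space this gives the product formula (see also \citealp{bx})
\[
M_N=\prod_{l>N}\Big(I+\frac{\mathcal D}{l(l+1)}\Big).
\]

Next we bound $\mathcal D$. If $T(\phi)=p(\sin^2(\phi/2))$, then $\mathcal Dp(a)=T''(\phi)+\frac12(1-2a)p'(a)$. Bernstein's inequality for trigonometric polynomials gives $|T''|\le D^2\|p\|$, and Markov's inequality for polynomials on $[0,1]$ gives $|p'|\le2D^2\|p\|$. So $\|\mathcal D\|\le2D^2$. For $l>N\ge2D$ we have $2D^2/(l(l+1))\le1/2$, and hence
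\[
\|M_N^{-1}\|\le\prod_{l>N}\Big(1-\frac{2D^2}{l(l+1)}\Big)^{-1}\le\exp\Big(\sum_{l>N}\frac{4D^2}{l(l+1)}\Big)\le e^{4D/R}.
\]

Define $b(n,v)=(N+1)\int_0^1B_{N,n}\,M_N^{-1}P_v$, so that $P_v=\sum_nb(n,v)B_{N,n}$. Fix $n$, and let $p=\sum_v\sign(b(n,v))P_v$. The $P_v$ are probabilities that sum to one, so $\|p\|\le1$. Since $(N+1)B_{N,n}$ is a probability density on $[0,1]$,
\[
\sum_v|b(n,v)|=(N+1)\int_0^1B_{N,n}\,M_N^{-1}p\le\|M_N^{-1}p\|\le e^{4D/R}.\qedhere
\]
\end{proof}

\end{document}
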